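# A Chebyshev Staircase: The Limits of Robust State Aggregation with Fewer Samples than States

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the full model of an MDP, robust state aggregation (RAAM) loses at most $2\epsilon/(1-\gamma)$ against the best aggregated policy, where $\epsilon$ is the approximation error of that policy's value function. We determine what becomes of the constant 2 when an MDP with $N$ states is observed through $N^\beta$ independent transitions, drawn from a known distribution with concentration coefficient $C$. Consider learners that, like RAAM, read successor states through the aggregation and return a deterministic aggregated policy. For an integer $j\ge1$ with $1-\frac1{2j}<\beta<1-\frac1{2j+2}$ and $C>4j^2$, the best constant valid for all discount factors is exactly $2\cosh(j^{-1}\operatorname{arccosh}\sqrt C)$. A new robust MDP attains it, in polynomial time for fixed $j$. For large $C$, unrestricted learners face the same steps up to a factor $O(j)$. If the sampling distribution is unknown and $C\ge5$, no finite constant is attainable for any $\beta<1$.

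## 1 Introduction

State aggregation is meant for MDPs that have too many states to visit. Its quality is measured by the *performance loss* $\rho(\pi^\star)-\rho(\tilde\pi)$ of the computed policy $\tilde\pi$. With fixed state weights, the loss can be of order $\epsilon/(1-\gamma)^2$ (Van Roy, 2006). Petrik and Subramanian (2014) let an adversary choose the weights, and their algorithm RAAM satisfies

$$\rho(\pi^\star)-\rho(\tilde\pi)\le 2\,\epsilon(v^\star)/(1-\gamma). \tag{1.1}$$

Here $\pi^\star$ is the best aggregated policy and $\epsilon(v^\star)$ is the error in approximating its value function. Nothing is required of other policies or of action values.

The proof of (1.1) assumes exact transition probabilities at all $N$ states. Its authors leave sampling aside and expect it to contribute an additive term under suitable covering assumptions. We ask how much of (1.1) survives with $n\ll N$ samples when the only covering assumption is a concentration coefficient $C$.

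We show that sampling changes the multiplicative constant, and does so in jumps. Suppose that the sampling distribution is known and that $N^{1-1/(2j)}\ll n\ll N^{1-1/(2j+2)}$. One can then guarantee

$$\rho(\pi^\star)-\rho(\tilde\pi)\le 2\cosh\!\Big(\frac{\operatorname{arccosh}\sqrt C}{j}\Big)\frac{\epsilon(v^\star)}{1-\gamma}+o(1). \tag{1.2}$$

When $C>4j^2$, no learner with RAAM's input and output format has a smaller constant for all $\gamma$. Thus $N^{0.74}$ samples give the same constant as $N^{0.51}$, while $N^{0.76}$ samples reduce it from order $C^{1/2}$ to order $C^{1/4}$. For $C>2$, such learners can recover the constant 2 from $N/\log N$ samples, but not from $N^\beta$ samples for any $\beta<1$.

Section 3 describes the algorithm behind (1.2). It is a robust MDP whose adversary is constrained by estimated moments. Section 4 proves (1.2) and the matching lower bound, which needs only one aggregate state and two actions. Section 4.1 removes the restrictions on the learner and shows that the steps remain when $C$ is large. It also shows that knowing the sampling distribution is essential. Section 5 gives numerical values.

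## 2 Preliminaries

An MDP has at most $N$ states, $A$ actions, transition probabilities $P_a(s,s')$, an initial distribution $\alpha$ and a discount factor $\gamma\in(0,1)$. Rewards are random, lie in $[-1,1]$ and have means $r(s,a)$. We write $H=1/(1-\gamma)$. The aggregation $\theta$ maps states to $K$ *cells*, and $\Phi(s,c)=\mathbf 1_{\theta(s)=c}$.

Let $\Pi$ be the set of deterministic policies that are constant on cells. A policy $\pi\in\Pi$ has value function $v_\pi$, return $\rho(\pi)=\alpha^{\mathsf T}v_\pi$ and normalized occupancy frequency $d_\pi$. These satisfy

$$d_\pi^{\mathsf T}(\mathbf I-\gamma P_\pi)=(1-\gamma)\alpha^{\mathsf T},\qquad d_\pi^{\mathsf T}r_\pi=(1-\gamma)\rho(\pi). \tag{2.1}$$

The approximation error is $\epsilon(v)=\min_u\|v-\Phi u\|_\infty$. Let $\pi^\star$ maximize $\rho$ over $\Pi$, and put $v^\star=v_{\pi^\star}$. The bound (1.1) holds for every maximizer, so we break ties in favor of the smallest error.

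The data are $n$ independent transitions $(s_i,a_i,r_i,s_i')$, with $s_i\sim\mu$ and $a_i$ uniform. We assume

$$d_\pi\le C\mu\quad\text{for all }\pi\in\Pi. \tag{2.2}$$

This follows from the one-step concentration condition used for RAAM, if that condition is also imposed on $\alpha$:

$$P_a(s,\cdot)\le C\mu\ \text{ for all }s,a,\qquad \alpha\le C\mu. \tag{2.3}$$

Learners are given $N,\gamma,C,\theta,\alpha$ and, unless stated otherwise, $\mu$. They may randomize and use unlimited computation. An *aggregate learner* sees $(s_i,a_i,r_i,\theta(s_i'))$ and returns a policy in $\Pi$. This is the format of RAAM. A *general learner* also sees $s_i'$ and may return any randomized, history-dependent policy.

Fix $C$ and a sample size $n=n(N)$. A constant $\kappa$ is *attainable* if for every $\gamma,K,A$ and $\delta>0$, some learner achieves

$$\rho(\pi^\star)-\rho(\tilde\pi)\le\kappa\,\epsilon(v^\star)/(1-\gamma)+\delta \tag{2.4}$$

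with probability at least $2/3$, for all large $N$ and all instances satisfying (2.2). The infimum of attainable constants is $\kappa^\star$ for aggregate learners and $\kappa^\star_{\rm gen}$ for general learners.

Finally, $T_j$ and $U_j$ denote the Chebyshev polynomials of the first and second kind. The solution $x\ge1$ of $T_j(x)^2=C$ is

$$x_j(C)=\cosh\big(j^{-1}\operatorname{arccosh}\sqrt C\big).$$

## 3 MRAAM: Moment-Based Robust Approximation for Aggregated MDPs

RAAM's adversary picks the worst sampled state in each cell. When $n\ll N$, a typical sampled state has been seen only once, so the adversary ends up selecting noise. Our algorithm, MRAAM, estimates moments of the population of states in each cell instead.

Describe a state-action pair by

$$z(s,a)=\big(r(s,a),\,(P_a\Phi)(s,\cdot)\big)\in Z=[-1,1]\times\triangle^K .$$

The Bellman backup of $u\in\mathbb R^K$ is the linear function $f_u(z)=z_0+\gamma\sum_c z_c\,u(c)$. Fix $j\ge1$, and let $b(z)$ list the $D=\binom{K+1+j}{j}$ monomials of degree at most $j$. The *moment matrices* are

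$$M_{c,a}=\sum_{s:\,\theta(s)=c}\mu(s)\,b(z(s,a))\,b(z(s,a))^{\mathsf T}.$$

For an accuracy $\delta\in(0,1]$, set

$$\phi=T_j^2,\qquad x=x_j(C),\qquad \zeta=\frac{\delta}{3\sqrt C H},\qquad G=\Big(\frac{9KH}{\zeta}\Big)^j,\qquad \xi=\frac1{3CG^2}.$$

Given estimates $\hat M_{c,a}$, the uncertainty set $\mathcal Q_{c,a}$ consists of pairs $(E,t)$. Here $t\ge0$, and $E$ is a linear functional on polynomials of degree at most $2j$ such that

$$E[1]=1,\qquad E[z]\in Z,\qquad 0\preceq E[bb^{\mathsf T}]\preceq t\,W_{c,a},\qquad W_{c,a}=\frac{\hat M_{c,a}+2\xi^2\mathbf I}{\mu(c)+\xi}. \tag{3.1}$$

The functional $E$ plays the role of the adversary's state weights, and $t$ measures how concentrated they are. The adversary pays a price $\lambda>0$ for concentration:

$$(L_{\pi,\lambda}u)(c)=\inf_{(E,t)\in\mathcal Q_{c,\pi(c)}}\ E[f_u]+\lambda(t-C). \tag{3.2}$$

The price turns the global constraint (2.2) into an $s,a$-rectangular robust MDP (Iyengar, 2005). Because $E[z]\in Z$, the operator is monotone, and adding a constant to $u$ adds $\gamma$ times that constant to its output. It is therefore a contraction. Denote its fixed point by $v^-_{\pi,\lambda}$ and the robust return by $\rho^-_\lambda(\pi)=\alpha^{\mathsf T}\Phi v^-_{\pi,\lambda}$.

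---

**Algorithm 1: MRAAM**

1. Estimate each $M_{c,a}$ from groups of $2j$ samples that share a state and an action (Appendix A.1).
2. Let $\Lambda=\{\eta/\phi'(x):\eta=\zeta,2\zeta,\dots,\lceil 2H/\zeta\rceil\zeta\}$.
3. For each $\lambda\in\Lambda$, solve the robust MDP (3.2) by value iteration.
4. Return $\tilde\pi$ from a pair $(\tilde\pi,\tilde\lambda)$ that maximizes $\rho^-_\lambda(\pi)$ over $\Pi\times\Lambda$ to within $\zeta$.

---

The algorithm does not need to know $\epsilon(v^\star)$. The next example shows what moments can fail to reveal, and it will supply our lower bound.

**Example 3.1.** There is one cell, and $\mu=\alpha$ is uniform. One of two actions, $g\in\{1,2\}$, is *good* and the other is *bad*. Each state has labels $X_s\in[-1,1]$ and $Y_s\in\mathbb R$. Rewards are $\pm1$, with mean $\eta X_s$ for the good action and $\eta Y_s$ for the bad one.

The good action moves to a uniform state of $\{X=1\}$ with probability $(1-X_s)/2$, and otherwise to a uniform state of $\{X=-1\}$. The expected next label is therefore $-X_s$. The bad action moves to a uniform state of $\{Y=-y\}$. The Bellman equations give

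$$v_{\rm good}(s)=\frac{\eta X_s}{1+\gamma},\qquad v_{\rm bad}(s)=\eta Y_s-\gamma\eta yH. \tag{3.3}$$

Condition (2.3) holds if each of the three target sets has at least $N/C$ states. The rewards of the good action cancel over time, while those of the bad action accumulate.

### 3.1 Sample and Computational Complexity

**Theorem 3.2.** *Fix $j\ge1$. There is $R=\mathrm{poly}(K,A,H,C,1/\delta)$ such that if $n\ge RN^{1-1/(2j)}$, then with probability at least $2/3$,*

$$M_{c,a}+\xi^2\mathbf I\preceq(\mu(c)+\xi)\,W_{c,a}\preceq M_{c,a}+3\xi^2\mathbf I\quad\text{for all }c,a. \tag{3.4}$$

*On this event the uncertainty sets are nonempty, and Algorithm 1 runs in time polynomial in $n,K,A,H,C$ and $1/\delta$.*

The proof is in Appendix A.1. The exponent is the point at which $2j$ samples begin to land on the same state.

## 4 Performance Loss Bounds

Our main result is the following.

**Theorem 4.1.** *Let $C>2$ and $j\ge1$.*

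1. *If $n/N^{1-1/(2j)}\to\infty$, then MRAAM attains the constant $2x_j(C)$.*
2. *If $n=o(N^{1-1/(2j+2)})$, then $\kappa^\star\ge2x_j(C-1)>2$. If also $C>4j^2$, then $\kappa^\star\ge2x_j(C)$.*
3. *If $n=o(\sqrt N)$, then $\kappa^\star=\infty$.*

*The lower bounds hold with one cell, two actions, uniform $\mu=\alpha$ and the stronger condition (2.3).*

Since $x_j(C)\to1$ as $j\to\infty$ and $\epsilon(v^\star)\le H$, part 1 shows that the constant 2 is attainable with $\lceil N/\log N\rceil$ samples. By part 2, aggregate learners cannot attain it with $N^\beta$ samples for any $\beta<1$.

The closest earlier results concern the two ends of this range. Amortila et al. (2023) find optimal approximation factors for value estimation with infinite data, when states are either aliased or fully observed. Foster et al. (2022) prove a lower bound of order $N^{1/3}$ for offline learning with a realizable value class. Theorem 4.1 treats the sample sizes in between, where states repeat but cannot be estimated individually.

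The upper bound rests on two lemmas. The first says that the robust return does not overestimate the true return by more than $\zeta$.

**Lemma 4.2.** *Under (2.2) and (3.4), $\rho^-_\lambda(\pi)\le\rho(\pi)+\zeta$ for all $\pi\in\Pi$ and $\lambda\in\Lambda$.*

*Proof.* Write $d=d_\pi$ and $u=v^-_{\pi,\lambda}$. For a cell with $d(c)>0$, let $E_c$ be the expectation over $z(s,\pi(c))$ with $s\sim d(\cdot\mid c)$. By (2.2), $E_c[bb^{\mathsf T}]\preceq CM_{c,\pi(c)}/d(c)$. Hence $(E_c,t_c)$ is feasible in (3.1) for $t_c=C(\mu(c)+\xi)/d(c)$, and

$$u(c)\le E_c[f_u]+\lambda(t_c-C).$$

Multiply by $d(c)$ and sum over these cells. Since $\sum_c d(c)(t_c-C)\le CK\xi$,

$$d^{\mathsf T}\Phi u\le d^{\mathsf T}(r_\pi+\gamma P_\pi\Phi u)+\lambda CK\xi .$$

By (2.1), this gives $\rho^-_\lambda(\pi)\le\rho(\pi)+\lambda CK\xi H$. Finally $\phi'(x)\ge2$, so $\lambda\le3H/2$, and the last term is at most $KH^2/(2G^2)\le\zeta$. $\square$

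The second lemma limits the adversary's power against a well-approximated policy.

**Lemma 4.3.** *Under (3.4), for each $\pi\in\Pi$ there is $\lambda\in\Lambda$ with*

$$\rho^-_\lambda(\pi)\ge\rho(\pi)-2xH\,\epsilon(v_\pi)-\zeta xH .$$

*Proof.* We first show that

$$\phi(y)-C-\phi'(x)(y-x)\ge0\quad\text{for all }y\in\mathbb R. \tag{4.1}$$

All roots of $\phi$ are real, so $\phi$ is convex to the right of its largest root $y_0<1$. There it lies above its tangent at $x$. This tangent is increasing and is at most $\phi(y_0)=0$ at $y_0$. To the left of $y_0$ it therefore lies below $\phi\ge0$ as well. Being a nonnegative univariate polynomial, the left side of (4.1) is a sum of squares of polynomials of degree at most $j$.

Let $\epsilon=\epsilon(v_\pi)$, and let $u(c)$ be the midpoint of the range of $v_\pi$ on $c$. Then $\|v_\pi-\Phi u\|_\infty=\epsilon$ and $\|u\|_\infty\le H$. Take a grid value $\eta\in[(1+\gamma)\epsilon,(1+\gamma)\epsilon+\zeta]$ and put $\lambda=\eta/\phi'(x)$.

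Fix a cell $c$ and let $\Delta(z)=(u(c)-f_u(z))/\eta$. For each state $s$ in $c$,

$$|\Delta(z(s,\pi(c)))|=\big|(\mathbf I-\gamma P_\pi)(\Phi u-v_\pi)\big|(s)/\eta\le1 .$$

Write $T_j(\Delta(z))=p^{\mathsf T}b(z)$. Since $|T_j|\le1$ on $[-1,1]$, we have $p^{\mathsf T}M_{c,\pi(c)}\,p\le\mu(c)$. The absolute values of the coefficients sum to at most $3KH/\zeta$ for $\Delta$, and to at most $3^j$ for $T_j$. Thus $\|p\|_2\le G$. By (3.4), every feasible $(E,t)$ satisfies

$$E[\phi(\Delta)]\le t\,p^{\mathsf T}W_{c,\pi(c)}\,p\le t\,\frac{\mu(c)+3\xi^2G^2}{\mu(c)+\xi}\le t .$$

The functional $E$ is nonnegative on squares of polynomials of degree at most $j$. Applying it to (4.1) with $y=\Delta(z)$ yields $t\ge C+\phi'(x)(E[\Delta]-x)$. Equivalently,

$$E[f_u]+\lambda(t-C)\ge u(c)-\eta x .$$

So $L_{\pi,\lambda}u\ge u-\eta x\mathbf 1$, and iterating gives $v^-_{\pi,\lambda}\ge u-\eta xH\mathbf 1$. Therefore $\rho^-_\lambda(\pi)\ge\rho(\pi)-\epsilon-\eta xH$. The claim follows from $(1-\gamma)+(1+\gamma)x\le2x$. $\square$

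For the lower bound, we place the labels of Example 3.1 at the extreme points of $\phi$. A remote atom of very small mass matches one further moment, which is why odd orders create no steps.

**Lemma 4.4.** *Let $C>2$ and $j\ge1$. Put $C'=C$ if $C>4j^2$, and $C'=C-1$ otherwise. For all $y<x_j(C')$ close enough to $x_j(C')$, there are finitely supported random variables $X\in[-1,1]$ and $Y$ with equal moments of orders $1,\dots,2j+1$ such that*

$$\Pr(X=1),\ \Pr(X=-1),\ \Pr(Y=-y)\ >\ 1/C .$$

*Proof.* Take $y>1$, and consider the $2j+2$ nodes $-y$ and $t_i=-\cos(i\pi/2j)$ for $i=0,\dots,2j$. The divided-difference weights $w(p)=1/\prod_{p'\ne p}(p-p')$ annihilate all polynomials of degree at most $2j$. Their signs alternate, and they are positive exactly at the $t_i$ with $i$ even. Normalize the positive and negative parts to obtain the laws of $X$ and $Y$.

The value $\phi(t_i)$ is 1 for even $i$ and 0 for odd $i$. So $\mathbb E\phi(X)=\mathbb E\phi(Y)$ gives

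$$\Pr(Y=-y)=1/\phi(y)>1/C'.$$

The product $\prod_i(t-t_i)$ is proportional to $(t^2-1)U_{2j-1}(t)$, whose derivative at $\pm1$ has absolute value $4j$. Hence

$$\frac{\Pr(X=\pm1)}{\Pr(Y=-y)}=\frac{(y\mp1)\,U_{2j-1}(y)}{4j}.$$

The ratio for $X=-1$ exceeds 1, because $U_{2j-1}(y)\ge2j$. For $X=1$, suppose that $C>4j^2$ and evaluate at $y=x_j(C)=\cosh\vartheta$. By concavity of $\tanh$,

$$(y-1)U_{2j-1}(y)=\tanh\tfrac\vartheta2\,\sinh2j\vartheta\ \ge\ \tfrac1j\tanh\tfrac{j\vartheta}2\,\sinh 2j\vartheta=\tfrac2j\sqrt C(\sqrt C-1)>4j .$$

By continuity, this ratio also exceeds 1 for nearby $y$.

Now add a node $F>1$. After multiplication by $-F$, the new divided-difference weights are $w(p)F/(F-p)$ at the old nodes and $-F/\prod_p(F-p)$ at $F$. They annihilate polynomials of degree at most $2j+1$. The new weight is negative, so the new node belongs to $Y$. As $F\to\infty$, this weight tends to zero and the others tend to $w(p)$. All the strict inequalities therefore persist for large $F$, which settles the case $C>4j^2$.

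Otherwise, we have obtained $\Pr(X=-1),\Pr(Y=-y)>1/(C-1)$. Mix both laws with a point mass at 1 of weight slightly above $1/C$. $\square$

All our lower bounds use the following form of the birthday argument.

**Lemma 4.5.** *Under a hypothesis $g\in\{1,2\}$, let $B$ blocks receive independent hidden parameters. Each of $n$ samples independently picks a uniform block and is then drawn from a law determined by that block and its parameter. Suppose that $m$ samples from one block have the same joint law under both hypotheses, once the parameter is integrated out. If $n=o(B^{1-1/(m+1)})$, no test identifies a uniformly random $g$ with probability above $1/2+o(1)$.*

*Proof.* Condition on the blocks picked. If no block is picked more than $m$ times, the two data laws coincide. The remaining event has probability at most $n^{m+1}/B^m=o(1)$. $\square$

*Proof of Theorem 4.1.* For part 1, Theorem 3.2 gives (3.4) with probability at least $2/3$. Take $\lambda$ from Lemma 4.3 for $\pi^\star$. Then

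$$\rho(\tilde\pi)\ge\rho^-_{\tilde\lambda}(\tilde\pi)-\zeta\ge\rho^-_\lambda(\pi^\star)-2\zeta\ge\rho(\pi^\star)-2xH\epsilon(v^\star)-\zeta(xH+2).$$

Since $x\le\sqrt C$, we have $\zeta(xH+2)\le\delta$.

For part 2, let $\kappa<2x_j(C')$. Choose $y,X,Y$ from Lemma 4.4, and $\gamma$ close to 1, so that

$$\kappa':=\gamma(1+\gamma)y-\gamma(1-\gamma)>\kappa .$$

Build Example 3.1 with $\eta=1/\max|Y|$, drawing $g$ uniformly and all labels independently. With probability $1-o(1)$, each target set has more than $N/C$ states, so (2.3) holds. On the complementary event the transitions may be defined arbitrarily, since an aggregate learner does not see them.

By (3.3), the good policy has error $\epsilon=\eta/(1+\gamma)$. Since $\mathbb EX=\mathbb EY\le1$, its advantage over the bad policy converges in probability to

$$\gamma\eta yH-\frac{\gamma\eta\,\mathbb EX}{1+\gamma}\ \ge\ \kappa'\epsilon H .$$

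A learner that satisfies (2.4) with $\delta=(\kappa'-\kappa)\epsilon H/2$ thus identifies $g$ with probability at least $2/3-o(1)$.

Now treat each state as a block and let $m=2j+1$. Given the actions, $m$ rewards at one state take the values $r_1,\dots,r_m$ with probability

$$\mathbb E\Big[\prod_{i:\,a_i=g}\frac{1+r_i\eta X}{2}\Big]\cdot\mathbb E\Big[\prod_{i:\,a_i\ne g}\frac{1+r_i\eta Y}{2}\Big].$$

The moments agree up to order $m$, so this does not depend on $g$. Lemma 4.5 gives a contradiction.

For part 3, take $X=0$, $Y$ uniform on $\{-1,1\}$ and $\eta=y=1$. Let the good action move to a uniform state. Condition (2.3) holds with probability $1-o(1)$ because $C>2$. Now $\epsilon(v^\star)=0$ and the advantage tends to $\gamma H$. The same argument applies with $m=1$. $\square$

### 4.1 General Learners and Unknown Sampling Weights

A general learner can match the successor of one sample with the source of another, and so assemble short paths and trees. When $C$ is large, this changes neither the location of the steps nor the power of $C$ on each step.

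**Theorem 4.6.** *Let $j\ge1$ and $C\ge64^{2j}$. If $n/N^{1-1/(2j)}\to\infty$ and $n=o(N^{1-1/(2j+2)})$, then*

$$\frac{C^{1/(2j)}}{360\,j}\le\kappa^\star_{\rm gen}\le2x_j(C)\le 4\,C^{1/(2j)} .$$

*If $n=o(\sqrt N)$ and $C\ge21$, then $\kappa^\star_{\rm gen}=\infty$.*

The instances, described in Appendix A.2, have deterministic transitions. They do not satisfy (2.3), but the state distribution of every policy is at most $C\mu$ at every time.

MRAAM uses $\mu$ to weight its collisions. The next theorem shows that this knowledge is necessary.

**Theorem 4.7.** *Fix $\gamma\in(0,1)$, $\beta<1$ and $\eta>0$. Consider a general learner that receives at most $N^\beta$ samples and is not given $\mu$. For all large $N$, there is an instance with three cells, two actions and $\epsilon(v^\star)\le\eta$, satisfying (2.3) with $C=5$, on which the learner loses at least $\gamma/20$ with probability at least $1/2-o(1)$.*

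The loss does not shrink with $\eta$, so no finite constant is attainable. The proof, in Appendix A.3, uses harmless states of larger weight to mask the collisions at harmful states.

## 5 Numerical Illustration

The table evaluates Theorem 4.1 at $C=10^4$ and $n=N^\beta$. For this $C$, the upper and lower bounds coincide on the first 49 steps.

| Range of $\beta$ | Step $j$ | $\kappa^\star$ |
|---|---|---|
| $(0,\ 1/2)$ | – | $\infty$ |
| $(1/2,\ 3/4)$ | 1 | 200 |
| $(3/4,\ 5/6)$ | 2 | 14.21 |
| $(5/6,\ 7/8)$ | 3 | 6.02 |
| $(7/8,\ 9/10)$ | 4 | 4.03 |
| $(19/20,\ 21/22)$ | 10 | 2.29 |

These values are limits as $N\to\infty$. The prefactor $R$ in Theorem 3.2 is large, and we make no claim about MRAAM at practical sample sizes.

## 6 Conclusion

With $N^\beta$ samples, the best constant in RAAM's guarantee falls in steps located at $\beta=1-1/(2j)$. For aggregate learners that know the sampling distribution, the height of step $j$ is exactly $2x_j(C)$ when $C>4j^2$, and a robust MDP attains it.

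We have not determined the exact height for $C\le4j^2$, where for $C>2$ it lies between $2x_j(C-1)$ and $2x_j(C)$. The factor $O(j)$ for general learners also remains open, as does the best dependence of $R$ on the accuracy.

## A Technical Proofs

### A.1 Sample and Computational Complexity

*Proof of Theorem 3.2.* Put $k=2j$, $\epsilon_0=\xi^2/(2D)$ and $\nu=\epsilon_0/N$. The vector $\hat z_i=(r_i,\Phi(s_i',\cdot))$ has entries in $[-1,1]$ and conditional mean $z(s_i,a_i)$.

Fix $c$, $a$ and a monomial of degree at most $k$. Write the monomial as $\psi_1\cdots\psi_k$, where each factor is a coordinate or the constant 1. For an ordered tuple $I=(i_1,\dots,i_k)$ of distinct sample indices, set

$$\Psi_I=A^k\mu(s)^{1-k}\prod_{l=1}^k\psi_l(\hat z_{i_l})$$

if all $k$ samples have action $a$ and a common source $s\in c$ with $\mu(s)\ge\nu$. Otherwise set $\Psi_I=0$. The corresponding entries of $\hat M_{c,a}$ are the average of $\Psi_I$ over all tuples.

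This average is unbiased except for the states with $\mu(s)<\nu$, so its bias is at most $N\nu=\epsilon_0$. Disjoint tuples are independent. If $I$ and $I'$ share $l\ge1$ indices, then

$$\operatorname{Cov}(\Psi_I,\Psi_{I'})\le\sum_{s:\,\mu(s)\ge\nu}(\mu(s)/A)^{2k-l}A^{2k}\mu(s)^{2-2k}\le A^l\nu^{1-l}.$$

Such pairs form a fraction at most $(k^2/n)^l$ of all pairs. Take $R=6k^2KA^2D^2/\epsilon_0^2$. The variance is then at most

$$\nu\sum_{l=1}^k\Big(\frac{k^2A}{n\nu}\Big)^l\le\epsilon_0\sum_{l=1}^k\Big(\frac{k^2A}{R\epsilon_0}\Big)^l\le\frac{2k^2A}{R}.$$

By Chebyshev's inequality and a union bound, all $KAD^2$ entries have error at most $2\epsilon_0$ with probability at least $2/3$. Then $\|\hat M_{c,a}-M_{c,a}\|_2\le\xi^2$, which gives (3.4). The estimates take polynomial time for fixed $k$.

Each backup in (3.2) is a semidefinite program of polynomial size. By (3.4), $\frac12\xi^2\mathbf I\preceq W_{c,a}\preceq(D+3)\mathbf I$. Let $E$ be the expectation under a Gaussian with identity covariance centered at the center of $Z$. For fixed $j$, its moment matrix and the inverse of that matrix have polynomial norm. So $(E,t_0)$ is strictly feasible, with inverse-polynomial margin, for a polynomially bounded $t_0$.

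Value iterates started at zero are bounded by $H(1+\lambda(t_0+C))$. Each backup can be restricted to $t\le t_0+2(1+\|u\|_\infty)/\lambda$, and $1/\lambda\le\phi'(x)/\zeta\le2j^2C/\zeta$. The feasible sets thus have polynomially bounded radius, and the ellipsoid method solves the backups to any inverse-polynomial accuracy. By contraction, polynomially many backups give the accuracy required in step 4. $\square$

### A.2 General Learners

*Proof of Theorem 4.6.* The upper bound follows from Theorem 4.1 and $x_j(C)\le(2\sqrt C)^{1/j}$. For the lower bound, put

$$m=2j+1,\qquad h=m+1,\qquad \ell=2h+1,\qquad y=\lfloor C^{1/(2j)}/16\rfloor .$$

Then $y\ge4$ and $y\ge C^{1/(2j)}/20$.

**Two lists with equal power sums.** Let $w=jy^2$. For polynomials of degree at most $j$, Lagrange interpolation gives $p(w)=\sum_{i=0}^j c_i\,p(i)$, with integer coefficients

$$c_i=(-1)^{j-i}\binom wi\binom{w-i-1}{j-i},\qquad \sum_i|c_i|\le\frac{(2w)^j}{j!}\le(2ey^2)^j .$$

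Form one list with $c_i$ copies of each $i$ that has $c_i>0$. Form another with one copy of $w$ and $|c_i|$ copies of each $i$ that has $c_i<0$. Replace every entry $i$ by the pair $\pm\sqrt{i/w}$.

The resulting lists $X$ and $Y$ have a common length $q\le2(2ey^2)^j$ and equal power sums up to order $m$. They satisfy $|X_u|\le1/y$ and $|Y_u|\le1$, and we may assume $Y_1=-1$.

**The MDP.** The MDP is a disjoint union of as many blocks as fit in $N$ states. A block has a start state and two *tracks*. Each track is a cycle of layers $0,\dots,2h$, with $q$ states per layer. Track $g$ is good and the other is bad. The start states form one cell, and each pair of track and layer forms a cell across all blocks.

In each block and track, draw independent uniform permutations $\tau_0,\dots,\tau_{2h}$ of $\{1,\dots,q\}$. The transitions are as follows.

- Action $a$ at the start state leads to state $\tau_0(1)$ in layer 0 of track $a$.
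- From layer $i<2h$, both actions lead to the next layer by the map $F_i=\tau_{i+1}\tau_i^{-1}$.
- From layer $2h$, both actions lead to layer 0 by $F_{2h}=\tau_0\,\sigma\,\tau_{2h}^{-1}$. On the good track $\sigma$ swaps the members of each pair, so $X_{\sigma(u)}=-X_u$. On the bad track $\sigma$ is the identity.

Rewards are zero outside layer $h$. At state $\tau_h(u)$ of that layer, a *safe* action pays $-1/2$. A *risky* action pays $\pm1$, with mean $X_u$ on the good track and $Y_u$ on the bad track.

Let $\mu$ be uniform on all states and $\alpha$ uniform on the start states. No policy leaves its block, so its state distribution is always at most the block size times $\mu$. The block size is

$$1+2q\ell\le5\ell(2ey^2)^j\le(16y)^{2j}\le C .$$

**The loss.** Consider the policy that enters the good track, plays risky there, and plays safe on the bad track. These are the optimal actions at all reachable states within each track. Its mean rewards on the good track alternate in sign, so its values there and at the start states are at most $\bar\epsilon=1/(y(1+\gamma^\ell))$ in absolute value. On the bad track its values are constant on cells.

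Entering the bad track earns at most $-\gamma^{h+1}/(2(1-\gamma^\ell))$ under any policy. It therefore loses at least

$$\Gamma=\frac{\gamma^{h+1}}{2(1-\gamma^\ell)}-\frac1y .$$

For $\gamma$ near 1 we have $\Gamma>0$, so the policy above is optimal and $\epsilon(v^\star)\le\bar\epsilon$. Moreover, $\Gamma/(\bar\epsilon H)\to y/\ell$ as $\gamma\to1$.

If $\kappa<y/(2\ell)$, choose $\gamma$ and $\delta$ with $\kappa\bar\epsilon H+\delta<\Gamma/2$. A policy satisfying (2.4) then enters the good track with probability above $1/2$, which identifies $g$.

**Indistinguishability.** Fix the sources and actions of $m$ samples in one block. The two tracks are independent, so consider one of them. Since $h>m$, there are layers $i_1<h<i_2$ that contain no source. Deleting $F_{i_1}$ and $F_{i_2}$ cuts the cycle into two arcs, one containing layer 0 and the other containing layer $h$. Hence, for either choice of $\sigma$, the map

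$$(\tau_i)_i\mapsto\big(\tau_0,\ \tau_h,\ (F_i)_{i\ne i_1,i_2}\big)$$

is a bijection, and its outputs are independent uniform permutations.

The observed successors depend only on $\tau_0$ and the retained maps $F_i$. They have the same law on good and bad tracks and are independent of $\tau_h$. The probability of any sequence of risky rewards, averaged over $\tau_h$, is a symmetric polynomial of degree at most $m$ in the entries of the list. It is determined by the first $m$ power sums, so it is the same for $X$ and $Y$.

Lemma 4.5 now gives $\kappa^\star_{\rm gen}\ge y/(2\ell)\ge C^{1/(2j)}/(360j)$.

For $n=o(\sqrt N)$, use the same construction with $m=1$, $X=(0,0)$ and $Y=(-1,1)$. Blocks have 21 states, $\epsilon(v^\star)=0$, and entering the bad track incurs a fixed positive loss. $\square$

### A.3 Unknown Sampling Weights

*Proof of Theorem 4.7.* We may assume $\eta\le\gamma/(160H)$. Choose $m$ with $\beta<1-1/(m+1)$.

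**The MDP.** There is an initial state $s_0$ with reward zero, and there are $B$ blocks of *leaves*. Each block has two sides, with $2J_{\max}$ leaves on each. The constant $J_{\max}$ is fixed below, and $B=\lfloor(N-1)/(4J_{\max})\rfloor$. The three cells are $s_0$, side 1 and side 2. Every leaf returns to $s_0$. At a leaf, a safe action pays $-1/3$ and a risky action pays $\pm1$.

A block has a hidden *type* $(J,y_1,y_2)$. On side $a$, a uniformly random set of $J$ leaves is *low*, with risky mean $-y_a$. A uniformly random disjoint set of $J$ leaves is *high*, with risky mean $y_a$. Each of these leaves has sampling weight $1/(5BJ)$. The other leaves have weight and risky mean zero, and $\mu(s_0)=1/5$.

Action $a$ at $s_0$ picks a uniform block and moves to a uniform low leaf on side $a$. Thus (2.3) holds with $C=5$.

**Matching the samples.** Each sample involves exactly one leaf, and the block of that leaf is uniform. The *pattern* of $m$ samples in a block records each sample's side, action and reward, and whether its source is $s_0$. It also records which samples share a leaf. Given the pattern, the names of the leaves are uniformly random, so it suffices to match the laws of patterns.

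The pattern law $Q(J,y_1,y_2)$ is a vector in a fixed finite-dimensional space. It is polynomial in $(y_1,y_2)$ and does not depend on $J_{\max}$. As $J\to\infty$ it has a limit that does not depend on $(y_1,y_2)$. Indeed, the risky rewards are independent fair signs, and some leaf repeats with probability at most $m^2/J$.

Call a type *small* if $|y_1|,|y_2|\le\eta$, and let $V$ be the affine hull of the laws of all small types. An affine function that vanishes on $V$ gives, for each $J$, a polynomial in $(y_1,y_2)$ that vanishes on a square and hence everywhere. So $V$ contains the laws of all types.

Choose finitely many small types whose laws affinely span $V$. Their average $Q_0$ lies in the relative interior of their convex hull. Let $Q_1=Q(J,0,1)$ and $Q_2=Q(J,1,0)$. For large $J$, both points $Q_0\pm(Q_2-Q_1)/2$ lie in that convex hull. Fix such a $J$, and let $J_{\max}$ be the largest first coordinate among the types chosen.

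Under hypothesis $g$, draw the types of the blocks independently. With probability $1/2$ use the type of $Q_g$. Otherwise use a mixture of the chosen small types with law $Q_0+(Q_{3-g}-Q_g)/2$. The resulting pattern law is

$$\tfrac12Q_0+\tfrac14(Q_1+Q_2)$$

under both hypotheses, so Lemma 4.5 applies.

**The loss.** All risky means on side $g$ lie in $[-\eta,\eta]$. On the other side, the low leaves have risky mean $-1$ in about half of the blocks. With probability $1-o(1)$, a visit to that side therefore has expected reward at most $-1/6+\eta/2+o(1)\le-1/8$ under any policy.

On this event, an optimal aggregated policy chooses side $g$, plays risky there, and plays safe on the other side. Its return is at least $-\eta H$. Its approximation error is at most $\eta$, because every leaf returns to $s_0$.

By Lemma 4.5, with probability at least $1/2-o(1)$ the returned policy gives the wrong first action probability at least $1/2$. Every reachable mean reward is at most $\eta$, so such a policy has return at most $-\gamma/16+\eta H$. Its loss is at least $\gamma/16-2\eta H\ge\gamma/20$. Averaging over the random instance gives a fixed instance with this property. $\square$

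## B Related Work

Russo (2020) obtains loss linear in the horizon for policy gradient with aggregation, using on-policy information and assuming that the action values of all aggregated policies are well approximated. Xie and Jiang (2021) obtain sample sizes independent of $N$ under a condition like (2.3), assuming that the optimal action-value function is well approximated. RAAM requires only one state-value function to be well approximated, and our lower bounds measure the statistical cost of that weaker requirement.

Hiding a subset of states so that single transitions are uninformative is the method of Foster et al. (2022), generalized by Jia et al. (2024). Theorem 4.1(3) is an instance of their idea. Like Foster et al., we let $\mu$ cover unreachable states in Appendices A.2 and A.3. Their results concern exact realizability with other value classes, so they are not special cases of ours. Mou et al. (2020) establish optimal approximation factors for on-policy evaluation when the sample is much smaller than the state space.

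Repeated transitions from one state have been used to estimate squared Bellman residuals since Baird (1995), and factors $C^{1/p}$ are familiar from the $L_p$ analysis of Munos (2007). The threshold $N^{1-1/k}$ for collision estimators appears in entropy estimation (Acharya et al., 2017). Moment matching, often with Chebyshev polynomials, is a standard tool in property estimation (Raskhodnikova et al., 2009; Tian et al., 2017; Wu and Yang, 2019). The sets (3.1) combine moment relaxations (Lasserre, 2001) with semidefinite moment bounds of the kind used by Delage and Ye (2010). To our knowledge, the staircase for performance loss, its exact heights, the robust MDP that attains them, and the lower bounds of Section 4.1 beyond $\sqrt N$ samples are new.
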